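\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Dim}{Dim}
\DeclareMathOperator{\CE}{CE}
\DeclareMathOperator{\pr}{pr}

\title{Finite-State Dimension and Copeland-Erd\H{o}s Sequences of Rational
Polynomials of Distinct Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clanin and Rayman proved that, for coprime $b,d\geq 2$, there is a set $A$ of
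natural numbers whose base $b$ Copeland-Erd\H{o}s sequence $\CE_b(A)$ is normal,
although the sequence formed from the $d$th powers of its elements has
finite-state dimension less than one. We strengthen this to a complete
independence theorem. Let $b\geq2$ be any base, and let $p_1,p_2,\dots$ be
finitely or countably many nonconstant polynomials with rational coefficients,
positive leading coefficients, and pairwise distinct degrees. We show that, given
arbitrary $b$-ary sequences $S_1,S_2,\dots$, there is a single set $A$ for which
every $\CE_b(p_j(A))$ has the same limit points of block frequencies as $S_j$. In
particular, for each such polynomial $p$ of degree at least two, the finite-state
dimensions and strong dimensions of $\CE_b(A)$ and $\CE_b(p(A))$ can be prescribed
freely, provided that neither dimension exceeds the corresponding strong
dimension. For example, $\CE_b(A)$ can be normal while the nonzero digits of
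$\CE_b(p(A))$ have density zero. Neither the distinctness of the degrees nor the
rationality of the coefficients can be dropped. For every real polynomial of
degree $d\geq2$ with positive leading coefficient, some normal $\CE_b(A)$ has an
image of strong dimension at most $1-1/d$, and for almost every leading
coefficient no set has an image of smaller strong dimension.
\end{abstract}

\section{Introduction}

An infinite sequence of base $b$ digits is normal, in the sense of Borel
\cite{Borel}, when each block of $l$ digits occurs in it with limiting frequency
$b^{-l}$. The classical examples are made by writing down a list of integers one
after another. Champernowne \cite{Champernowne} used all of the positive integers,
and Copeland and Erd\H{o}s \cite{CE} used the primes. Following Besicovitch's work
on the squares \cite{Besicovitch}, Davenport and Erd\H{o}s \cite{DE} proved that
\[0.p(1)p(2)p(3)\dots\]
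is normal in base ten for each nonconstant polynomial $p$ that maps positive
integers to positive integers. Nakai and Shiokawa \cite{NS} later allowed real
coefficients and any base.

Finite-state dimension $\dim_{FS}$ \cite{DLLM} and finite-state strong dimension
$\Dim_{FS}$ \cite{AHLM} measure the lower and upper rates at which a sequence
presents information to a finite automaton. They satisfy
$0\leq\dim_{FS}\leq\Dim_{FS}\leq1$, and normality is equivalent to $\dim_{FS}=1$
\cite{BHV,SS}. Several theorems on normality extend to all dimensions, among them
the Copeland-Erd\H{o}s theorem \cite{GLM} and the invariance of normality under
rational arithmetic \cite{DLN}.

The starting point of this paper is the study of the Davenport-Erd\H{o}s theorem
from this viewpoint by Clanin and Rayman \cite{CR}. Let $\CE_b(A)$ be the
concatenation of the elements of a set $A$ in base $b$, and let $\CE_b(p(A))$ be
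the concatenation of their images under $p$. Clanin and Rayman showed that these
sequences have the same dimensions when $p$ is linear with rational coefficients.
Their main theorem states that when $b,d\geq2$ are coprime, there are a set $A$ and
a rational polynomial $p$ of degree $d$ with
\[\dim_{FS}(\CE_b(A))=1\quad\text{and}\quad\Dim_{FS}(\CE_b(p(A)))<1.\]
Their polynomial is $x^d$, and their construction forces about $1/(4d)$ of the
digits of $n^d$ to form a run of zeros. It does not cover squares in base two or
base ten. They left open the problem of bounding the change in dimension for
polynomials of degree at least two.

We solve this problem for rational coefficients. In every base, and for every
rational polynomial $p$ of degree at least two with positive leading coefficient,
the dimensions of $\CE_b(A)$ place no restriction on those of $\CE_b(p(A))$
(Corollary~\ref{cor:four}). In particular, the strong dimension can fall from one
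to zero. This is a special case of Theorem~\ref{thm:main}, which prescribes all
limiting block frequencies of $\CE_b(p_j(A))$ simultaneously, for any finite or
countable family of nonconstant rational polynomials $p_j$ with positive leading
coefficients and distinct degrees.

Two other lines of work are close to ours. The first concerns digit sums of
polynomial values. Stolarsky \cite{Stolarsky} and Lindstr\"om \cite{Lindstrom}
found integers whose powers have extreme binary digit sums. Hare, Laishram, and
Stoll \cite{HLS} showed that the ratio of the digit sums of $p(n)$ and $n$ can be
arbitrarily small for nonlinear $p$. Madritsch and Stoll \cite{MS} showed that the
ratios of the digit sums of two integer polynomials of distinct degrees are dense
in the positive reals. From this literature we borrow the device of substituting a
large power of the base into an auxiliary polynomial. The second line concerns
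real numbers. Bergelson and Downarowicz \cite{BD} showed that a product of two
numbers of zero entropy can be normal. Manai showed that nonlinear polynomials
send suitable random numbers with sparse digits to normal numbers
\cite{ManaiMixing}, and that no non-affine $C^2$ map preserves normality
\cite{ManaiOps}. Truncating a real number to an $N$-digit integer $n$ gives
information only about the leading $N$ of the roughly $dN$ digits of $p(n)$. Our
main construction controls all but an arbitrarily small fraction of these digits.

Section~2 fixes notation. Section~3 treats real coefficients and shows that, for a
typical polynomial, the leading $N$ digits account for the largest possible loss
of strong dimension. Section~4, which does not depend on Section~3, proves the
main theorem and shows that the degrees must be distinct. Section~5 lists open
questions.

\section{Preliminaries}

Fix a base $b\geq2$. All logarithms are to base $b$. We mostly follow the notation
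of \cite{CR}. The digit alphabet is $\Sigma_b=\{0,\dots,b-1\}$, the base $b$
expression of a positive integer $n$ is $\sigma_b(n)$, and $[y]$ is the floor of
$y$. A string is \emph{nonconstant} if it contains two different digits. We write
$v^\infty$ for $vvv\dots$.

Call a real polynomial \emph{admissible} if it is nonconstant and has a positive
leading coefficient. For an admissible $p$ and an infinite set
$A=\{n_1<n_2<\dots\}\subseteq\N$, put
\[\CE_b(p(A))=\sigma_b([p(n_1)])\,\sigma_b([p(n_2)])\dots,\]
omitting the finitely many terms with $p(n_i)<1$. The case $p(x)=x$ is $\CE_b(A)$.

\begin{definition}
For nonempty strings $w,u$ with $|w|\leq|u|$, let $P(w,u)$ be the number of
possibly overlapping occurrences of $w$ in $u$, divided by $|u|-|w|+1$. If
$|w|>|u|$, let $P(w,u)=0$. Put
\[H_l(u)=-\frac1l\sum_{w\in\Sigma_b^l}P(w,u)\log P(w,u).\]
For $S\in\Sigma_b^\infty$, with $S_{<m}$ its prefix of length $m$,
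\[\dim_{FS}(S)=\inf_l\liminf_{m\to\infty}H_l(S_{<m}),\qquad
\Dim_{FS}(S)=\inf_l\limsup_{m\to\infty}H_l(S_{<m}).\]
\end{definition}

See \cite{BHV,KS} for the equivalence with the original definitions. Whenever
$0\leq s\leq t\leq1$, some sequence has dimension $s$ and strong dimension $t$
\cite{GLM}. We write $P(w,v^\infty)$ for the limiting frequency of $w$ in
$v^\infty$. It will be useful to record more about a sequence than its dimensions.

\begin{definition}
$V(S)$ is the set of functions $\mu$ on nonempty strings for which there are
$m_1<m_2<\dots$ with $P(w,S_{<m_i})\to\mu(w)$ for every $w$.
\end{definition}

Define $H_l(\mu)$ by the formula for $H_l(u)$. By compactness and continuity, the
lower and upper limits of $H_l(S_{<m})$ are the minimum and maximum of $H_l$ on
$V(S)$. Hence $V(S)$ determines both $\dim_{FS}(S)$ and $\Dim_{FS}(S)$. Also, $S$
is normal exactly when the only member of $V(S)$ is $w\mapsto b^{-|w|}$.

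The sets we construct contain one integer of each large length. For such sets we
use the following estimate.

\begin{proposition}\label{prop:concat}
Let $u_N$, $N\geq N_0$, be strings with $|u_N|=cN+O(1)$, where $c>0$, and fix $w$.
If $z$ is a prefix of $u_{N_0}u_{N_0+1}\dots$ that ends in $u_N$, then
\[P(w,z)=\frac{\sum_{i=N_0}^N i\,P(w,u_i)}{\sum_{i=N_0}^N i}+O(1/N).\]
\end{proposition}
\begin{proof}
We have $|z|=c\sum_i i+O(N)$. There are $ciP(w,u_i)+O(1)$ occurrences of $w$ inside
$u_i$. Occurrences that cross a boundary or meet $u_N$ number $O(N)$ in total.
Since $\sum_i i$ has order $N^2$, the estimate follows.
\end{proof}

\begin{observation}\label{obs:carry}
Suppose that the runs of the digit $0$ and of the digit $b-1$ in the expansion of
$y\in(0,1)$ have bounded length. If $y'\equiv y+O(b^{-L})\pmod 1$, then $y'$ and $y$
have the same first $L-O(1)$ digits after the point.
\end{observation}
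\begin{proof}
There is a $\kappa>0$ such that every $b^iy$, $i\geq0$, is at distance at least
$\kappa$ from $\Z$. So $[b^i(y+\eta)]=[b^iy]$ whenever $b^i|\eta|<\kappa$.
\end{proof}

\section{Polynomials with Arbitrary Real Coefficients}

In this section we show that every admissible polynomial of degree $d\geq2$ can
lower the strong dimension of a normal Copeland-Erd\H{o}s sequence to $1-1/d$ or
less, and that almost no polynomial can go below $1-1/d$. The first statement
rests on a theorem of Kaufman \cite{Kaufman}, in the form given by Mosquera and
Shmerkin, combined with the criterion of Davenport, Erd\H{o}s, and LeVeque.

\begin{lemma}[{\cite[Theorem 3.1]{MoSh}, \cite{DEL}}]\label{lem:kaufman}
Let $0<a<1$, let $\omega_1,\omega_2,\dots$ be independent and uniformly distributed
on a fixed set of two real numbers, and let $Y=\sum_{i\geq1}\omega_ia^i$. If
$\Phi\in C^2(\R)$ and $\Phi''>0$, then the Fourier transform of the law of $\Phi(Y)$
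is $O(|\lambda|^{-\tau})$ as $|\lambda|\to\infty$, for some $\tau>0$. Consequently,
$\Phi(Y)$ is almost surely normal in every base.
\end{lemma}

Replacing $\Phi$ by $-\Phi$ conjugates the Fourier transform, so the lemma also
holds when $\Phi''<0$. The idea of applying such a result to the inverse of a
nonlinear map appears in \cite{ManaiOps}. We adapt it to integers.

\begin{proposition}\label{prop:realupper}
For every $b\geq2$ and every admissible $p\in\R[x]$ of degree $d\geq2$, there is an
infinite $A\subseteq\N$ such that $\CE_b(A)$ is normal and
\[\Dim_{FS}(\CE_b(p(A)))\leq1-\frac1d.\]
\end{proposition}
\begin{proof}
Let $\alpha$ be the leading coefficient of $p$, and fix $m\geq3$. Apply
Lemma~\ref{lem:kaufman} with $a=b^{-m}$, $\omega_i\in\{b,b+1\}$, and
$\Phi(y)=(y/\alpha)^{1/d}$ on $[b^{-m},1]$. Outside this interval, extend $\Phi$ by
its quadratic Taylor polynomials at the endpoints. We obtain a normal number
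$\xi>0$ such that the expansion of $y=\alpha\xi^d\in(0,1)$ is a concatenation of
blocks $0^{m-2}10$ and $0^{m-2}11$.

For large $N$, choose $L=N+O(1)$ so that $n=[b^L\xi]$ has exactly $N$ digits. Then
$[p(n)]/b^{dL}=y+O(b^{-L})$. By Observation~\ref{obs:carry}, $\sigma_b([p(n)])$
begins with $N-O(1)$ digits of which at most $2N/m+O(1)$ are nonzero. Its length is
$dN+O(1)$. So for every $w$ and $l$, as $N\to\infty$,
\[P(w,\sigma_b(n))\to b^{-|w|},\qquad
P(0^l,\sigma_b([p(n)]))\geq\frac{1-2l/m}{d}-o(1).\]
Now let $m$ tend to infinity sufficiently slowly with $N$. This gives $N$-digit
integers $n_N$ such that, for every $w$ and $l$,
\[P(w,\sigma_b(n_N))\to b^{-|w|},\qquad
\liminf_{N\to\infty}P(0^l,\sigma_b([p(n_N)]))\geq\frac1d.\]
Let $A$ be the set of these integers. By Proposition~\ref{prop:concat}, $\CE_b(A)$
is normal and every $\mu\in V(\CE_b(p(A)))$ has $\mu(0^l)\geq1/d$. Conditioning on
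whether a block equals $0^l$ gives $lH_l(\mu)\leq\log 2+(1-1/d)l$. Divide by $l$ and
let $l\to\infty$.
\end{proof}

For the matching lower bound we use a standard counting estimate.

\begin{lemma}\label{lem:count}\footnote{A proof is given in
Appendix~\ref{app:count}.}
Fix $l\geq1$ and $\gamma\in[0,1]$. For $L\geq2l$, at most $L^{O(1)}b^{\gamma L}$
strings $u\in\Sigma_b^L$ satisfy $H_l(u)\leq\gamma$.
\end{lemma}

\begin{proposition}\label{prop:reallower}
Let $b,d\geq2$, and let $q\in\R[x]$ have degree less than $d$. For Lebesgue almost
every $\alpha>0$, the polynomial $p(x)=\alpha x^d+q(x)$ satisfies
\[\Dim_{FS}(\CE_b(p(A)))\geq1-\frac1d\]
for every infinite $A\subseteq\N$.
\end{proposition}
\begin{proof}
Fix integers $C\geq2$ and $l\geq1$ and a rational $0\leq\gamma<1-1/d$. For large $n$
and $\alpha\in[1/C,C]$, the integer $[p(n)]$ has $d\log n+O(1)$ digits. By
Lemma~\ref{lem:count}, at most $n^{d\gamma}(\log n)^{O(1)}$ of its possible values
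have $H_l\leq\gamma$. Each value is taken on a set of $\alpha$ of measure at most
$n^{-d}$. Since $d(1-\gamma)>1$, the resulting measures have a finite sum over $n$.
Applying the Borel-Cantelli lemma for each $C,l,\gamma$, we find that almost every
$\alpha>0$ satisfies
\[\liminf_{n\to\infty}H_l(\sigma_b([p(n)]))\geq1-\frac1d\quad\text{for all }l.\]

Fix such an $\alpha$ and an infinite set $A$. Let $z_r$ be the concatenation of the
first $r$ terms of $\CE_b(p(A))$. The lengths of the terms tend to infinity. So the
$l$-block distribution of $z_r$ is within $o(1)$ of the length-weighted average of
the $l$-block distributions of its terms. Entropy is concave and uniformly
continuous, so $\liminf_rH_l(z_r)\geq1-1/d$ for every $l$. The $z_r$ are prefixes of
$\CE_b(p(A))$, and the claim follows.
\end{proof}

A larger loss of strong dimension must therefore come from special features of the
coefficients. We show next that rationality is enough to remove every restriction.

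\section{Polynomials with Rational Coefficients}

We begin with an example. In base ten, with $N$ a multiple of $42$, the integer
$n=(10^N-1)/7$ has periodic digits. Apart from boundedly many digits, $n^2$ consists
of two periodic pieces, which follow the expansions of $1/49$ and $48/49$. Our plan
is to perturb such an $n$ so that one periodic piece of $n^k$ is changed as we
please, while $n,n^2,\dots,n^{k-1}$ are hardly affected. To keep track of the pieces
we replace $b^N$ by a variable $X$.

Let $R$ be the ring of rationals with denominator coprime to $b$, and let $G=R/\Z$.
For a nonconstant string $v$, the number $\theta_v=0.vvv\dots$ lies in $R$, since its
denominator divides $b^{|v|}-1$.

\begin{observation}\label{obs:div}
For every $\theta\in G$ and every nonzero integer $a$, there is an $\eta\in G$ with
$a\eta=\theta$.
\end{observation}
\begin{proof}
Represent $\theta$ by $r/q$ with $\gcd(q,b)=1$. Write $a=a_1a_2$, where every prime
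factor of $a_1$ divides $b$ and $\gcd(a_2,b)=1$. Choose $a_1'$ with
$a_1a_1'\equiv1\pmod q$, and take $\eta=ra_1'/(qa_2)$.
\end{proof}

Let $\cF$ be the ring of finite sums $F=\sum_eF_eX^e$ with rational exponents
$e\geq0$, coefficients $F_e\in R$, and $F(1)\in\Z$. Let $\cZ$ be the subring of sums
with integer coefficients. The degree of $F$ is its largest exponent, with
$\deg0=0$. By a \emph{step function} we mean a function $\phi:[0,\infty)\to G$ that is
a finite sum of functions $\theta\one_{[c,c')}$ with $\theta\in G$ and $c,c'\in\Q$. We
write $\|\phi\|$ for the Lebesgue measure of the set where $\phi\neq0$. Then
$\|\phi+\psi\|\leq\|\phi\|+\|\psi\|$, and $\|a\phi\|\leq\|\phi\|$ for $a\in\Z$.

\begin{definition}
The \emph{profile} of $F\in\cF$ is the step function
\[\pr(F)(t)=\sum_{e>t}F_e\bmod1.\]
\end{definition}

The map $\pr$ is additive and vanishes on $\cZ$, and $\pr(F)(t)=0$ for $t\geq\deg F$.
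For $\beta\in R$ and rationals $c\geq0$ and $h>0$,
\begin{equation}\label{eq:basic}
\pr\bigl(\beta X^c(X^h-1)\bigr)=\beta\one_{[c,c+h)}.
\end{equation}
In the example above, $(X-1)^2/49$ has profile $-1/49$ on $[0,1)$ and $1/49$ on
$[1,2)$. The next lemma shows that the profile describes the digits in general.
Here $\varphi$ is Euler's function.

\begin{lemma}\label{lem:digits}\footnote{A proof is given in
Appendix~\ref{app:digits}.}
Let $F\in\cF$, and let $E,Q$ be positive integers such that $\gcd(Q,b)=1$,
$QF\in\cZ$, and the exponents of $F$ lie in $E^{-1}\Z$. Let $N$ range over the
positive multiples of $E\varphi(Q)$.
\begin{enumerate}
\item $F(b^N)$ is an integer.
\item Suppose that $F$ has integer degree $k\geq1$ and a positive leading
coefficient, and that $\|\pr(F)-\theta_v\one_{[0,k)}\|\leq\epsilon$ for a nonconstant
string $v$. Then for every $w$,
\[\limsup_{N\to\infty}\bigl|P(w,\sigma_b(F(b^N)))-P(w,v^\infty)\bigr|\leq\epsilon.\]
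\end{enumerate}
\end{lemma}

We now construct the perturbation. It is a sum of $k$ sparse pieces whose product
telescopes. The exponents of the pieces come from the familiar thin additive basis
obtained by separating the digits of an integer in a large base $M$.

\begin{lemma}\label{lem:step}
Let $f\in\cF$ have degree at most $1$, and let $k\geq1$, $\theta\in G$, and
$\epsilon>0$. Let $c\geq0$ and $\delta>0$ be rationals with $c+\delta\leq1$. There is a
$g\in\cF$ of degree at most $1$ such that
\begin{enumerate}
\item $\|\pr(g^j)-\pr(f^j)\|<\epsilon$ for $1\leq j<k$, and
\item $\|\pr(g^k)-\pr(f^k)-\theta\one_{[kc,kc+\delta)}\|<\epsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose a positive integer $Q$ with $Qf^i\in\cZ$ for $0\leq i<k$. By
Observation~\ref{obs:div}, choose $\eta\in R$ with $k!\,Q^{k-1}\eta\equiv\theta\pmod1$.
For an integer $M\geq2$, put $h=\delta/M^{k-1}$ and
\[U=\eta X^c(X^h-1),\qquad
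Y_i=QX^c\sum_{m=0}^{M-1}X^{mhM^{i-1}}\quad(1\leq i\leq k-1).\]
These lie in $\cF$ and have degree at most $c+\delta\leq1$. Set
\[g=f+U+Y_1+\dots+Y_{k-1}.\]
Applying $(Z-1)(1+Z+\dots+Z^{M-1})=Z^M-1$ successively with
$Z=X^h,X^{hM},\dots$ gives
\begin{equation}\label{eq:telescope}
UY_1\cdots Y_{k-1}=Q^{k-1}\eta\,X^{kc}(X^\delta-1).
\end{equation}

Fix $1\leq j\leq k$, and expand $g^j$ into $(k+1)^j$ ordered products of $j$ factors
taken from $f,U,Y_1,\dots,Y_{k-1}$. One of these products is $f^j$. The others are of
three kinds.

\emph{Products without $U$.} Such a product contains some $Y_i$ and at most $k-1$
factors $f$. The coefficients of $Y_i$ are multiples of $Q$, so the product lies in
$\cZ$ and has profile zero.

\emph{Products that contain $U$ but omit some $Y_i$.} These occur only if $k\geq2$.
Write such a product as $(X^h-1)W$. We count the terms of $W$. The factors $f$ and $U$
contribute a number of terms bounded independently of $M$. For $a\leq k$, the
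exponents of $Y_i^a$ form an arithmetic progression with at most $kM$ members. At
most $k-2$ distinct $Y_i$ occur. Hence $W$ has at most $CM^{k-2}$ terms, where $C$ does
not depend on $M$. By \eqref{eq:basic}, applied to each term,
\[\bigl\|\pr((X^h-1)W)\bigr\|\leq CM^{k-2}h=C\delta/M.\]

\emph{Products that contain $U$ and every $Y_i$.} These require $j=k$, and then there
are exactly $k!$ of them, each equal to \eqref{eq:telescope}. By \eqref{eq:basic} and
the choice of $\eta$, their sum has profile $\theta\one_{[kc,kc+\delta)}$.

Both quantities in the statement are therefore at most $(k+1)^kC\delta/M$. Take $M$
large.
\end{proof}

Since the lemma leaves the lower powers almost unchanged, we can treat the powers
one at a time.

\begin{proposition}\label{prop:profiles}
For $1\leq k\leq d$, let $\phi_k$ be a step function that vanishes on $[k,\infty)$. For
every $\epsilon>0$ there is a $g\in\cF$ of degree at most $1$ with
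$\|\pr(g^k)-\phi_k\|<\epsilon$ for all $1\leq k\leq d$.
\end{proposition}
\begin{proof}
We use induction on $d$, taking $g=0$ when $d=0$. Let $f$ satisfy the claim for
$\phi_1,\dots,\phi_{d-1}$ with error $\epsilon/2$. The step function
$\psi=\phi_d-\pr(f^d)$ vanishes on $[d,\infty)$. Choose a positive integer $L$ such that,
with $\delta=1/L$, we have $d\delta<\epsilon/2$ and $\psi$ is constant on each interval
$I_i=[i\delta,(i+1)\delta)$.

Starting from $f$, apply Lemma~\ref{lem:step} once for each $i=0,1,\dots,dL-d$, each
time to the output of the preceding application. Use $k=d$, $c=i\delta/d$, error
$\epsilon/(2dL)$, and $\theta$ equal to the value of $\psi$ on $I_i$. The bound on $i$
gives $c+\delta\leq1$, and $[dc,dc+\delta)=I_i$. Let $g$ be the final output. There are
at most $dL$ applications, so their errors total less than $\epsilon/2$ for each power.
This proves the claim for $k<d$. The intervals used cover all of $[0,d)$ except for a
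set of measure $(d-1)\delta$. Hence
\[\|\pr(g^d)-\phi_d\|=\|\pr(g^d)-\pr(f^d)-\psi\|<\epsilon/2+(d-1)\delta<\epsilon.\qedhere\]
\end{proof}

Returning to integers, we obtain the finite form of our main result.

\begin{proposition}\label{prop:finite}
Let $p_1,\dots,p_r\in\Q[x]$ be admissible with pairwise distinct degrees. Let
$v_1,\dots,v_r$ be nonconstant strings, $l\geq1$, and $\epsilon>0$. For every
sufficiently large $N$ there is an integer $n$ with exactly $N$ digits such that
\[\bigl|P(w,\sigma_b([p_j(n)]))-P(w,v_j^\infty)\bigr|<\epsilon\]
for all $1\leq j\leq r$ and all $w$ with $1\leq|w|\leq l$.
\end{proposition}
\begin{proof}
Let $d_j=\deg p_j$ and $d=\max_jd_j$, and let $D\geq1$ be a common denominator of all
the coefficients. The polynomial
\[q_j(y)=p_j(Dy)-p_j(0)+[p_j(0)]=\sum_{k=0}^{d_j}a_{jk}y^k\]
has integer coefficients and a positive leading coefficient, and
$q_j(y)=[p_j(Dy)]$ for $y\in\Z$.

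Define step functions $\phi_1,\dots,\phi_d$ in order. If $k$ is none of the $d_j$, let
$\phi_k=0$. Otherwise $k=d_j$ for exactly one $j$, and Observation~\ref{obs:div}
provides a step function $\phi_k$, vanishing on $[k,\infty)$, with
\[a_{jk}\phi_k=\theta_{v_j}\one_{[0,k)}-\sum_{i=1}^{k-1}a_{ji}\phi_i.\]
Take $g$ from Proposition~\ref{prop:profiles} with error $\epsilon/(2d)$. Since $\pr$ is
additive and vanishes on integer constants,
\begin{equation}\label{eq:target}
\bigl\|\pr(q_j(g))-\theta_{v_j}\one_{[0,d_j)}\bigr\|<\epsilon/2\qquad(1\leq j\leq r).
\end{equation}

It remains to arrange the sign and the length. Choose a positive integer $Q$ coprime
to $b$ with $Qg^k\in\cZ$ for $0\leq k\leq d$. Choose $E$ so that the exponents of $g$ lie
in $E^{-1}\Z$, and put $K=E\varphi(Q)$. For $z\in\Z$, let $g_z=g+QzX$. The binomial
theorem gives $g_z^k-g^k\in\cZ$ for $k\leq d$. So \eqref{eq:target} holds with $g_z$ in
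place of $g$, and Lemma~\ref{lem:digits} applies to $g_z$ and to every $q_j(g_z)$ with
these same $E$ and $Q$.

Let $\gamma$ be the coefficient of $X^1$ in $g$. There is a $\rho_0$ such that, for every
integer $\rho\geq\rho_0$, some $z(\rho)\in\Z$ satisfies
\[b^{\rho-1}<D(\gamma+Qz(\rho))<b^\rho.\]
Then $q_j(g_{z(\rho)})$ has degree $d_j$ and a positive leading coefficient. Write a
large $N$ as $N'+\rho$, with $K\mid N'$ and $\rho_0\leq\rho<\rho_0+K$, and put
\[n=D\,g_{z(\rho)}(b^{N'}).\]
By part 1 of Lemma~\ref{lem:digits}, $n/D$ is an integer. Hence $[p_j(n)]$ is the value
of $q_j(g_{z(\rho)})$ at $X=b^{N'}$. For fixed $\rho$, we have
$n/b^{N'}\to D(\gamma+Qz(\rho))$, so $n$ has exactly $N$ digits when $N'$ is large. Part 2
of Lemma~\ref{lem:digits} and \eqref{eq:target} give the required frequencies when $N'$
is large. Only finitely many $\rho$, $j$, and $w$ are involved, so one threshold for $N$
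serves for all of them.
\end{proof}

\begin{remark}
Taking $l=1$ shows that, as $n$ varies, the vectors of average digits of
$[p_1(n)],\dots,[p_r(n)]$ are dense in $[0,b-1]^r$. For $r=2$ this implies the theorem of
Madritsch and Stoll \cite{MS} on ratios of digit sums.
\end{remark}

\begin{theorem}\label{thm:main}
Let $b\geq2$. Let $(p_j)_{j\in J}$ be a nonempty finite or countable family of
nonconstant polynomials in $\Q[x]$ with positive leading coefficients and pairwise
distinct degrees. For any sequences $S_j\in\Sigma_b^\infty$, $j\in J$, there is an
infinite set $A\subseteq\N$ such that, for every $j\in J$,
\[V(\CE_b(p_j(A)))=V(S_j).\]
In particular,
\[\dim_{FS}(\CE_b(p_j(A)))=\dim_{FS}(S_j)\quad\text{and}\quad
\Dim_{FS}(\CE_b(p_j(A)))=\Dim_{FS}(S_j).\]
\end{theorem}
\begin{proof}
Index the family so that $\deg p_j=j$. For $m\geq\min J$, let $v_{j,m}$ be the
nonconstant string $(S_j)_{<m}01$. Apply Proposition~\ref{prop:finite} to the $p_j$ with
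$j\leq m$ and the strings $v_{j,m}$, taking $l=m$ and $\epsilon=1/m$. Let $N_m$ be the
resulting threshold. Enlarge the thresholds so that $N_m\geq mN_{m-1}$. For
$N_m\leq N<N_{m+1}$, put $m(N)=m$, and let $n_N$ be an $N$-digit integer supplied by the
$m$th application. Let $A$ be the set of all $n_N$.

Fix $j$ and $w$. For large $N$, let $u_N=\sigma_b([p_j(n_N)])$, so that $|u_N|=jN+O(1)$.
The frequencies of $w$ in $v_{j,m}^\infty$, in $(S_j)_{<m}$, and in $(S_j)_{<m-1}$ differ
by $O(1/m)$. Thus, with $m=m(N)$,
\[P(w,u_i)=P(w,(S_j)_{<m})+O(1/m)\qquad\text{for }N_{m-1}\leq i\leq N.\]
The remaining indices satisfy $i<N_{m-1}\leq N/m$, so they carry total weight $O(m^{-2})$
in Proposition~\ref{prop:concat}. It follows that every prefix $z$ of $\CE_b(p_j(A))$
that ends in $u_N$ satisfies
\[P(w,z)=P(w,(S_j)_{<m(N)})+o(1)\qquad\text{as }N\to\infty.\]
This holds for every $w$. The function $m(N)$ is nondecreasing and takes every large
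integer value. So the block frequencies of the prefixes of $\CE_b(p_j(A))$ and of $S_j$
have the same limit points.
\end{proof}

Applying the theorem to the pair $x,p(x)$ answers the question of \cite{CR} for
rational polynomials.

\begin{corollary}\label{cor:four}
Let $b\geq2$, and let $p\in\Q[x]$ have degree at least $2$ and a positive leading
coefficient. Whenever $0\leq s\leq t\leq1$ and $0\leq s'\leq t'\leq1$, there is an infinite
$A\subseteq\N$ with
\begin{align*}
\dim_{FS}(\CE_b(A))&=s,&\Dim_{FS}(\CE_b(A))&=t,\\
\dim_{FS}(\CE_b(p(A)))&=s',&\Dim_{FS}(\CE_b(p(A)))&=t'.
\end{align*}
\end{corollary}

Taking $p_j(x)=x^j$, with each $S_j$ either normal or $0^\infty$, treats all powers at
once.

\begin{corollary}
Let $b\geq2$, and let $I$ be any set of positive integers. There is an infinite
$A\subseteq\N$ such that $\CE_b(\{n^j:n\in A\})$ is normal for every $j\in I$, while its
nonzero digits have density zero for every positive integer $j\notin I$.
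\end{corollary}

Proposition~\ref{prop:reallower} shows that Theorem~\ref{thm:main} fails for real
coefficients. We end this section by showing that it also fails for every pair of
admissible rational polynomials of equal degree.

\begin{proposition}
Let $p,q\in\Q[x]$ be admissible of the same degree $d$, and let $A\subseteq\N$ be
infinite. If the nonzero digits of $\CE_b(p(A))$ have density zero, then $\CE_b(q(A))$
is not normal.
\end{proposition}
\begin{proof}
There are positive integers $a,a',C$ such that $y=[p(n)]$ and $z=[q(n)]$ satisfy
$|a'z-ay|\leq Cn^{d-1}$ for all $n\geq1$. Fix $l$, and consider the integers $i$ with
\[Cn^{d-1}b^l\leq b^i\leq\min(y,z).\]
There are $\log n+O(1)$ of them. Suppose that the first $l$ digits after the point of
$y/b^i$ are zero. Then $a'z/b^i$ is within $(a+1)b^{-l}$ of an integer, so $z/b^i$ is
within $(a+1)b^{-l}$ of a multiple of $1/a'$. The first $l$ digits after the point of
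$z/b^i$ therefore belong to a fixed set $W_l$ of at most $(a'+1)(2a+4)$ strings.

Let $n$ run over the first $r$ elements of $A$. By hypothesis, the supposition holds for
all but a fraction $o(1)$ of the pairs $(n,i)$ as $r\to\infty$. Each $z$ has
$d\log n+O(1)$ digits. So the strings of $W_l$ have total frequency at least $1/d-o(1)$
in the corresponding prefix of $\CE_b(q(A))$. In a normal sequence this frequency tends
to $|W_l|b^{-l}$, which is less than $1/d$ for large $l$.
\end{proof}

\section{Future Work}

Together with the linear case in \cite{CR}, Corollary~\ref{cor:four} determines the
possible dimensions of $\CE_b(A)$ and $\CE_b(p(A))$ for every admissible rational
polynomial. Several questions remain. For a particular irrational polynomial such as
$\sqrt2\,x^2$, we do not know whether the bound of Proposition~\ref{prop:realupper} is
optimal. Our sets contain only one integer of each length, and it would be interesting
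to learn which dimensions remain attainable when $A$ must have a given positive
zeta-dimension, as in \cite{GLM}. One may also ask whether the set in
Theorem~\ref{thm:main} can consist of primes.

\appendix

\section{Proof of Lemma \ref{lem:count}}\label{app:count}

\begin{proof}
The distribution $\rho=P(\cdot,u)$ on $\Sigma_b^l$ has at most $(L+1)^{b^l}$ possible
values. Fix one with $H_l(\rho)\leq\gamma$, and let $u$ have this distribution. Write
$w_i$ for the block of length $l$ that starts at position $i$ of $u$, where
$0\leq i\leq L-l$. Then
\[\prod_{i=0}^{L-l}\rho(w_i)=b^{-(L-l+1)lH_l(\rho)}\geq b^{-l\gamma L}.\]
So for some residue class modulo $l$, the product over the $i$ in that class is at least
$b^{-\gamma L}$. The blocks in one class are disjoint and cover all but fewer than $2l$
digits of $u$. The corresponding products, summed over all possible choices of these
blocks, total $1$. Hence at most $b^{\gamma L}$ choices give a product of at least
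$b^{-\gamma L}$. Accounting for $\rho$, the residue class, and the uncovered digits, there
are at most $(L+1)^{b^l}\,l\,b^{2l}\,b^{\gamma L}$ strings in all.
\end{proof}

\section{Proof of Lemma \ref{lem:digits}}\label{app:digits}

\begin{proof}
For every nonnegative $e\in E^{-1}\Z$, the integer $Ne$ is a multiple of $\varphi(Q)$, so
$b^{Ne}\equiv1\pmod Q$. Since $QF\in\cZ$, it follows that
$F(b^N)\equiv F(1)\equiv0\pmod1$. This proves part 1.

Under the hypotheses of part 2, $F(b^N)$ is positive for large $N$ and has $kN+O(1)$
digits. Put $L=N/E$. For $1\leq i\leq kE$, the profile of $F$ is constant on
$[(i-1)/E,i/E)$, with value $\sum_{e\geq i/E}F_e\bmod1$. Call $i$ \emph{good} if this value
is $\theta_v$. At most $\epsilon E$ indices are not good. If $i$ is good, then
\[\frac{F(b^N)}{b^{iL}}=\sum_{e\geq i/E}F_e\,b^{N(e-i/E)}+O(b^{-L})
\equiv\theta_v+O(b^{-L})\pmod1.\]
Because $v$ is nonconstant, the runs in $v^\infty$ have bounded length. By
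Observation~\ref{obs:carry}, the first $L-O(1)$ digits after the point of
$F(b^N)/b^{iL}$ form a prefix of $v^\infty$. These are the digits of $F(b^N)$ in the places
$b^{iL-1},b^{iL-2},\dots$.

Thus, after $O(1)$ leading digits are added or removed, $\sigma_b(F(b^N))$ splits into
$kE$ segments of length $L$. In each segment with a good index, the frequency of $w$ is
$P(w,v^\infty)+O(1/N)$. The other segments make up a fraction at most $\epsilon/k$ of the
whole, and only $O(1)$ occurrences of $w$ cross a boundary. Therefore
\[\bigl|P(w,\sigma_b(F(b^N)))-P(w,v^\infty)\bigr|\leq\epsilon/k+O(1/N),\]
which proves part 2.
\end{proof}

\end{document}
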